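\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\title{A conservation law for truncation-invariant, non-bossy and efficient house allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Jiao, Zhang and Zhang weakened strategy-proofness to truncation-invariance and, further, to truncation-proofness. We ask how much welfare each weakening buys when $n$ objects are allocated to $n$ truthful agents with independent random preferences. First, suppose that agents rank objects by independent exponential costs whose rates depend only on the object. Under every truncation-invariant, non-bossy and Pareto efficient rule, total cost then has exactly the same distribution as under top trading cycles: that of the maximum of $n$ independent exponentials. The distribution of the set of unenvied objects is also common to these rules. Second, under uniform preferences, exactly one scoring of ranks, up to affine transformations, has the same expected total under all these rules, and each of them has expected average rank $\ln n+O(\ln\ln n)$. Third, if truncation-invariance is replaced by truncation-proofness, the expected average rank can stay bounded.
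\end{abstract}

\section{Introduction}

In the housing market of \cite{SS}, $n$ agents with strict preferences exchange $n$ objects, and the top trading cycles (TTC) rule is the standard solution. \cite{CJZZ} introduced two weakenings of strategy-proofness for this model. Both concern an agent who moves her assignment up her list and rearranges what follows it. Truncation-invariance says that she keeps her assignment, and truncation-proofness says only that she does not gain. Together with individual rationality and Pareto efficiency, the first axiom singles out TTC and the second does not.

Without individual rationality, truncation-invariance admits rules that are far from strategy-proof, such as immediate acceptance (IA, the Boston mechanism). In a large uniformly random market, IA gives about $63\%$ of the agents their first choice \citep{PW}, against $50\%$ for TTC \citep{K96}. Our question is whether a designer who settles for one of the two weaker axioms can deliver more welfare than TTC, even if all agents report truthfully.

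Two lines of work are closest to ours. The first is axiomatic. Extending \cite{K96} and \cite{AS}, \cite{Bade} proved that every strategy-proof, non-bossy and Pareto efficient rule becomes random serial dictatorship when roles are assigned by a uniform lottery. \cite{Basteck} extended this to random rules that satisfy a strengthening of strategy-proofness. The first-choice shares above show that this equivalence fails under truncation-invariance.

The second line studies one algorithm at a time, often through the coupon collector argument that \cite{Wilson} and \cite{K76} gave for deferred acceptance (DA). \cite{Ortega} recently showed that the expected average rank under IA is asymptotic to $\ln n$ for any fixed priorities. \cite{OZAZ} showed that DA, serial dictatorship and TTC each leave
\[
\eta_n=1+\tfrac12+\dots+\tfrac1n
\]
agents unenvied on average. They asked what happens for other mechanisms, correlated preferences and many-to-one markets.

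We make three contributions. First, we find an exact equivalence that survives the weakening of strategy-proofness. Let agents rank objects by independent exponential costs with object-specific rates, which is the logit model of preferences. Under every truncation-invariant, non-bossy and Pareto efficient rule, total cost is distributed as the maximum of $n$ independent exponentials (Theorem \ref{thm:law}). With unit rates its mean is $\eta_n$, whereas the cheapest allocation has mean cost $1+\frac14+\dots+\frac1{n^2}$ \citep{LW,NPS}. It follows that, under uniform preferences, the rank distribution of one such rule never strictly dominates that of another (Corollary \ref{cor:score}). The set of unenvied objects also has the same distribution under all these rules (Corollary \ref{cor:envy}), so the $\eta_n$ formula of \cite{OZAZ} holds for the whole class. These results hold for a wider class that contains DA. For the familiar algorithms they can be obtained from the coupon collector argument. Here they are derived from axioms alone, and the wider class contains rules to which that argument does not apply (Example \ref{ex:noproc}).

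Second, we turn to ranks under uniform preferences. Up to affine transformations, only one scoring of ranks has the same expected total under all rules satisfying the three axioms (Theorem \ref{thm:unique}). The average rank is not conserved exactly, but its mean always lies between $\ln n-3\ln\ln n-O(1)$ and $\eta_n$ (Theorem \ref{thm:rank}). This extends Theorem 1 of \cite{Ortega} from IA to the entire class and adds an error term.

Third, we locate the frontier of these results. Truncation-proofness is compatible with non-bossiness, Pareto efficiency and the smallest possible sum of ranks (Proposition \ref{prop:tp}). Hence, among non-bossy efficient rules, the step from logarithmic to bounded average rank falls between the two axioms of \cite{CJZZ}. Table 1 gives an overview.

\begin{center}
{\bf Table 1.} Welfare in the uniform market\smallskip

\begin{tabular}{l|l|l|l}
\hline
Axioms & Mean total cost & Mean average rank & Reference\\
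\hline
SP, NB, PE & always $\eta_n$ & always $(1+\frac1n)\eta_n-1$ & Knuth; Bade\\
TI, NB, PE & always $\eta_n$ & always $\ln n+O(\ln\ln n)$ & Theorems \ref{thm:law}, \ref{thm:rank}\\
TP, NB, PE & can be least of all rules & can be at most $2+o(1)$ & Proposition \ref{prop:tp}\\
TI, NB & can be $n$ & can be $(n+1)/2$ & Example \ref{ex:nt}\\
TI, PE & can be $<\eta_n$ for $n=4$ & & Example \ref{ex:bossy}\\
\hline
\end{tabular}
\end{center}
Here SP, TI, TP, NB and PE abbreviate strategy-proofness, truncation-invariance, truncation-proofness, non-bossiness and Pareto efficiency.

Section 2 sets up the model, and Section 3 isolates the property on which the main proof rests. Section 4 proves the theorems. Section 5 discusses their scope, and Section 6 lists open questions.

\section{Preliminaries}

\subsection{Model}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of \textbf{agents} and $H$ a set of $n$ \textbf{objects}. Agent $i$ has a strict preference $P_i$ over $H$, and $P_i(h)$ is the \textbf{rank} of $h$, with $1$ the best. An \textbf{allocation} is a bijection from $N$ to $H$. A \textbf{rule} $\varphi$ selects an allocation $\varphi(P)$ at each profile $P$. Endowments and priorities, when a rule uses them, are fixed. We write $r_i=P_i(\varphi_i(P))$. Agent $i$ \textbf{envies} $h$ if $P_i(h)<r_i$, and $U=U(P)$ is the set of objects that nobody envies.

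\subsection{Axioms}

A rule is \textbf{Pareto efficient} if at no profile another allocation makes all agents weakly better off. It is \textbf{non-bossy} if $\varphi_i(P_i',P_{-i})=\varphi_i(P)$ implies $\varphi(P_i',P_{-i})=\varphi(P)$.

Following \cite{Chen} and \cite{CJZZ}, call $P_i'$ a \textbf{truncation} of $P_i$ at $h$ if $P_i'(x)=P_i(x)$ for every $x$ with $P_i'(x)<P_i'(h)$. Thus $P_i'$ lists an initial segment of $P_i$ that does not contain $h$, then $h$, then the other objects in any order. A rule is \textbf{truncation-invariant} if $\varphi_i(P_i',P_{-i})=\varphi_i(P)$ whenever $P_i'$ is a truncation of $P_i$ at $\varphi_i(P)$. It is \textbf{truncation-proof} if in this situation $P_i$ never ranks $\varphi_i(P_i',P_{-i})$ above $\varphi_i(P)$.

\subsection{Random markets}

Fix weights $w\in(0,\infty)^H$ and write $w(S)=\sum_{h\in S}w_h$. In the \textbf{market with weights $w$}, the costs $X_{ih}$ are independent, $X_{ih}$ is exponential with rate $w_h$, and $P_i$ lists the objects by increasing $X_{ih}$. Objects with large weights tend to be popular. The \textbf{total cost} of a rule is
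\[
T=\sum_{i\in N}X_{i,\varphi_i(P)}.
\]
Let $u=(u_1,\dots,u_r)$ be a sequence of distinct objects, and write $u_{<k}=\{u_1,\dots,u_{k-1}\}$. Consider the gaps $y_1=X_{iu_1}$ and $y_k=X_{iu_k}-X_{iu_{k-1}}$. By memorylessness, on the event that $P_i$ begins with $u$ they have the density
\begin{equation}\label{eq:gaps}
\prod_{k=1}^r w_{u_k}\exp\bigl(-y_k\,w(H\setminus u_{<k})\bigr),\qquad y\in[0,\infty)^r,
\end{equation}
whose integral is the probability of that event.

In the \textbf{uniform market} all weights equal $1$. Preferences are then independent and uniform, and \eqref{eq:gaps} gives
\begin{equation}\label{eq:c}
\E[X_{ih}\mid P]=c(P_i(h)),\qquad c(r)=\frac1n+\frac1{n-1}+\dots+\frac1{n-r+1}.
\end{equation}

\section{Regular rules}

The \textbf{head} of agent $i$ at $P$ is the sequence of the first $r_i$ objects of $P_i$. It ends with her assignment. A rule is \textbf{tail-independent} if $\varphi(P')=\varphi(P)$ whenever every $P_i'$ begins with the head of $i$ at $P$. We call a rule \textbf{regular} if it is tail-independent and $U(P)\ne\emptyset$ for every $P$.

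Recall that under serial dictatorship the agents choose objects in a fixed order. Under IA and DA, in each round every agent without an object applies to the next object on her list. Under IA, a vacant object accepts its highest-priority applicant for good. Under DA, each object holds the highest-priority applicant it has seen so far. All other applicants are rejected.

\begin{Proposition}\label{prop:reg}
(i) A rule is truncation-invariant and non-bossy if and only if no agent's truncation at her assignment changes the allocation.

\noindent(ii) Every truncation-invariant, non-bossy and Pareto efficient rule is regular.

\noindent(iii) TTC, serial dictatorship and IA satisfy these three axioms, and DA is regular.
\end{Proposition}

\begin{proof}
(i) Only the derivation of non-bossiness needs an argument. Suppose that $P_i$ and $P_i'$ both give $h$ to agent $i$ against $P_{-i}$. A preference that ranks $h$ first is a truncation of both at $h$, so all three reports produce the same allocation.

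(ii) Rearranging the objects below one's assignment is a truncation. Applying (i) to one agent at a time gives tail-independence. If every object were envied, there would be a cycle of agents each envying the next one's object, contrary to Pareto efficiency.

(iii) It is standard that TTC and serial dictatorship are strategy-proof, non-bossy and Pareto efficient, and that IA is Pareto efficient. Strategy-proofness implies truncation-invariance \citep[Proposition 1]{CJZZ}. Suppose that $i$ obtains $h$ in round $r$ of IA. Then nobody applies to $h$ before round $r$, and the failed applications of $i$ affect nobody. After a truncation at $h$, she makes an initial part of the same failed applications and obtains $h$ by round $r$. The allocation is unchanged, so (i) applies.

DA reads only the heads, so it is tail-independent. It ends in the first round by which every object has received an application, and nobody is rejected in that round. An object that receives its first application in that round is unenvied.
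\end{proof}

\section{New equivalence results}

\begin{Theorem}\label{thm:law}
Let $\varphi$ be truncation-invariant, non-bossy and Pareto efficient or, more generally, regular. In the market with weights $w$,
\[
\Pr(T\le x)=\prod_{h\in H}\bigl(1-e^{-w_hx}\bigr)\qquad\text{for all }x\ge0.
\]
That is, $T$ is distributed as $\max_h\xi_h$, where the $\xi_h$ are independent exponentials with rates $w_h$.
\end{Theorem}

The idea is the following. A tail-independent rule partitions the profiles into cells, whose probabilities sum to one \emph{for every choice of weights}. Fourier inversion turns this fact into an identity for smooth test functions.\footnote{Varying the rates in this way is the idea behind Wald's likelihood ratio identity. \cite{Zuyev} uses it for stopping sets of Poisson processes.} Because some object is unenvied, $T$ is the maximum of the arguments of the test function. We apply the identity to a smoothed maximum and show that the error caused by its corners vanishes.

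\begin{proof}
The \textbf{cell} of a profile is the list $B=(u^1,\dots,u^n)$ of its heads. We identify $B$ with the set of profiles in which each $P_i$ begins with $u^i$. By tail-independence, every profile in this set has cell $B$. Hence the cells partition the set of profiles.

Fix a cell $B$. Let $m_h$ be the number of agents who envy $h$ in $B$, so that $h$ occurs in exactly $m_h+1$ heads. For a vector $y=(y_{ik})_{i\in N,\,k\le r_i}$ of nonnegative gaps, put
\[
|y|=\sum_{i,k}y_{ik},\qquad t_h(y)=\sum_{(i,k):\ h\notin u^i_{<k}}y_{ik}\quad(h\in H).
\]
The vector $m$, the map $t(\cdot)$ and the range of $y$ depend on $B$, which we suppress. We use multi-index notation, with $\one=(1,\dots,1)$ and $D_h=-\partial/\partial t_h$. By \eqref{eq:gaps}, on the event $P\in B$,
\begin{equation}\label{eq:density}
\text{the gaps have density }\ w^{m+\one}e^{-w\cdot t(y)},\quad\text{and}\quad T=|y|.
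\end{equation}
We have $t_h(y)\le|y|$, with equality if $h$ is unenvied. Writing $w_0=\min_hw_h$, regularity therefore gives
\begin{equation}\label{eq:max}
\max_ht_h(y)=|y|\qquad\text{and}\qquad w\cdot t(y)\ge w_0|y|.
\end{equation}
Call a function \textbf{admissible} if it is smooth and bounded and each of its derivatives is bounded.

\begin{Lemma}\label{lem:id}
If $g$ is admissible on $\mathbb R^H$ and $f(t)=e^{-w\cdot t}g(t)$, then
\begin{equation}\label{eq:id}
\sum_B\int\bigl(D^{m+\one}f\bigr)(t(y))\,dy=f(0).
\end{equation}
\end{Lemma}

\begin{proof}
First let $f(t)=e^{-v\cdot t}$, where the $v_h$ are complex numbers with positive real parts. The term of $B$ in \eqref{eq:id} is
\[
\int v^{m+\one}e^{-v\cdot t(y)}\,dy=\prod_{i,k}\frac{v_{u^i_k}}{v(H\setminus u^i_{<k})}.
\]
For real $v$ this is the probability of $B$ in the market with weights $v$, so the sum is $1=f(0)$. The sum is a rational function of $v$, so it equals $1$ for complex $v$ as well. Taking $v=w-\mathrm i\theta$ proves \eqref{eq:id} for $g(t)=e^{\mathrm i\theta\cdot t}$, $\theta\in\mathbb R^H$.

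A smooth $g$ with compact support can be written as $\int\hat g(\theta)e^{\mathrm i\theta\cdot t}d\theta$, with $\hat g$ decreasing faster than any power of $|\theta|$. Integrating the previous case against $\hat g$ proves \eqref{eq:id} for $g$. The interchange of integrals and derivatives is justified by this decay and \eqref{eq:max}.

For a general admissible $g$, apply this to $g(t)\chi(t/R)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. As $R\to\infty$, the integrands converge pointwise and are bounded by a constant times $e^{-w_0|y|}$. Dominated convergence completes the proof.
\end{proof}

Fix an admissible $G:\mathbb R\to\mathbb R$. For $\lambda\ge1$, define
\[
M_\lambda(t)=\frac1\lambda\ln\sum_he^{\lambda t_h},\qquad g_\lambda(t)=G(M_\lambda(t)).
\]
Since $0\le M_\lambda(t)-\max_ht_h\le(\ln n)/\lambda$, we have $g_\lambda(t)\to G(\max_ht_h)$ uniformly as $\lambda\to\infty$.

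\begin{Lemma}\label{lem:err}
Each $g_\lambda$ is admissible. For each cell and each multi-index $\alpha\ne0$ with $\alpha\le m$,
\[
\int e^{-w\cdot t(y)}\bigl|(D^\alpha g_\lambda)(t(y))\bigr|\,dy=O(1/\lambda)\qquad\text{as }\lambda\to\infty.
\]
\end{Lemma}

\begin{proof}
Let $\pi_h=e^{\lambda t_h}/\sum_ae^{\lambda t_a}$. Then $\partial_aM_\lambda=\pi_a$ and $\partial_a\pi_h=\lambda\pi_h(\delta_{ah}-\pi_a)$. Take any $\alpha\ne0$ and let $S=\{h:\alpha_h\ge1\}$. By induction on $|\alpha|$, the derivative $D^\alpha g_\lambda$ is a finite linear combination, with coefficients independent of $\lambda$, of terms
\[
\lambda^{|\alpha|-j}\,G^{(j)}(M_\lambda)\,\pi^\beta,\qquad 1\le j\le|\alpha|,\quad\beta_h\ge1\text{ for all }h\in S.
\]
Hence $g_\lambda$ is admissible, and $|D^\alpha g_\lambda|\le K\lambda^{|\alpha|-1}\prod_{h\in S}\pi_h$ with $K$ independent of $\lambda$.

Now fix a cell with $\alpha\le m$, and let
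\[
J=\{(i,k+1):k<r_i,\ u^i_k\in S\}.
\]
This set has one element for each pair of an agent and an object of $S$ that she envies. So $|J|=\sum_{h\in S}m_h\ge|\alpha|$. If $u^i_k=h$ and $k<r_i$, then $y_{i,k+1}$ is one of the summands of $|y|-t_h(y)$. By \eqref{eq:max},
\[
\prod_{h\in S}\pi_h(t(y))\le\exp\Bigl(-\lambda\sum_{h\in S}\bigl(|y|-t_h(y)\bigr)\Bigr)\le\exp\Bigl(-\lambda\sum_{(i,k)\in J}y_{ik}\Bigr).
\]
Multiply by $e^{-w_0|y|}$ and integrate. Each variable in $J$ contributes at most $1/\lambda$, and each other variable contributes $1/w_0$. The integral in the lemma is thus $O(\lambda^{|\alpha|-1-|J|})=O(1/\lambda)$.
\end{proof}

To finish the proof of the theorem, set
\[
f_\lambda(t)=\int_{s\ge t}w^{\one}e^{-w\cdot s}g_\lambda(s)\,ds=e^{-w\cdot t}\,\E[g_\lambda(t+\xi)].
\]
The second expression shows that Lemma \ref{lem:id} applies to $f_\lambda$. The first shows that $D^{\one}f_\lambda=w^{\one}e^{-w\cdot t}g_\lambda$. Apply $D^m$ to this product by the Leibniz rule. By Lemma \ref{lem:err}, every term in which a derivative falls on $g_\lambda$ has integral $O(1/\lambda)$. Therefore
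\[
\E[g_\lambda(\xi)]=f_\lambda(0)=\sum_B\int w^{m+\one}e^{-w\cdot t(y)}g_\lambda(t(y))\,dy+O(1/\lambda).
\]
Letting $\lambda\to\infty$ and using \eqref{eq:density} and \eqref{eq:max}, we obtain $\E[G(\max_h\xi_h)]=\E[G(T)]$. This holds for every admissible $G$, so the two distributions agree.
\end{proof}

Although Theorem \ref{thm:law} is stated in terms of costs, it has purely ordinal consequences.

\begin{Corollary}\label{cor:score}
In the uniform market, every regular rule satisfies $\E\sum_ic(r_i)=\eta_n$. Let $a_k(\varphi)$ be the expected number of agents with $r_i\le k$ under $\varphi$. If $\varphi$ and $\psi$ are regular and $a_k(\varphi)\ge a_k(\psi)$ for all $k$, then equality holds for all $k$.
\end{Corollary}

\begin{proof}
The maximum of $n$ independent unit exponentials is a sum of independent exponentials with rates $1,\dots,n$. So $\E T=\eta_n$, and \eqref{eq:c} gives the first claim. Summation by parts gives
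\[
\eta_n=n\,c(n)-\sum_{k<n}\frac{a_k(\varphi)}{n-k},
\]
which implies the second.
\end{proof}

\begin{Corollary}\label{cor:envy}
For any weights, all regular rules induce the same joint distribution of $T$ and $U$. In the uniform market, every regular rule has $\E|U|=\eta_n$.
\end{Corollary}

\begin{proof}
For $\varepsilon>0$ let $p=w/(w(H)+\varepsilon)$. The last entries of the heads in a cell $B$ run through $H$, so \eqref{eq:gaps} gives
\[
\E[e^{-\varepsilon T};P\in B]=p^{\one}F_B(p),\qquad
F_B(p)=\prod_i\prod_{k<r_i}\frac{p_{u^i_k}}{1-p(u^i_{<k+1})}.
\]
By Theorem \ref{thm:law}, the function $F=\sum_BF_B$ is the same for all regular rules on $\{p>0:p(H)<1\}$. By continuity this remains true when some coordinates vanish.

For $S\subseteq H$, let $p^{-S}$ be $p$ with its coordinates in $S$ set to zero. Then $F_B(p^{-S})$ is $0$ if some object of $S$ is envied in $B$, and is $F_B(p)$ otherwise. Hence
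\[
\E[e^{-\varepsilon T};S\subseteq U]=p^{\one}F(p^{-S})
\]
does not depend on the rule. Inclusion--exclusion and uniqueness of Laplace transforms give the first claim. The second follows because $\E|U|=\eta_n$ for serial dictatorship in the uniform market \citep[Proposition 3]{OZAZ}.
\end{proof}

Under strategy-proofness, non-bossiness and Pareto efficiency, the expected total of \emph{every} function of ranks is independent of the rule, by \cite{Bade}. The next result determines which of these identities remain under truncation-invariance.

\begin{Theorem}\label{thm:unique}
Let $s:\{1,\dots,n\}\to\mathbb R$. In the uniform market, $\E\sum_is(r_i)$ is the same for all truncation-invariant, non-bossy and Pareto efficient rules if and only if $s=a+bc$ for some constants $a$ and $b$.
\end{Theorem}

\begin{proof}
Corollary \ref{cor:score} gives the ``if'' part. For the converse, define a rule $\varphi^j$ for $j=0,\dots,n-1$. Agents $1,\dots,n-2$ choose in turn, leaving two objects. Let $k$ and $\ell$ be the ranks that agents $n-1$ and $n$ give to their respective favorites among the two. If $k\le j$, agent $n-1$ chooses next, and otherwise agent $n$ does. Every outcome is that of a serial dictatorship, so $\varphi^j$ is Pareto efficient.

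We check the condition in Proposition \ref{prop:reg}(i). A truncation by an agent other than $n-1$ changes neither the order of choice nor anybody's choice. If agent $n-1$ receives her favorite of the two objects, a truncation keeps it her favorite and does not increase $k$, so she still receives it. If she receives the other object, then $k>j$ and agent $n$ takes her favorite. After a truncation, either that favorite keeps rank $k$ and nothing changes, or the two agents prefer different objects and she again receives her assignment. So $\varphi^j$ satisfies all three axioms.

For $j\ge1$, the rules $\varphi^j$ and $\varphi^{j-1}$ differ exactly when $k=j$ and the last two agents have the same favorite. This event has positive probability and is independent of $\ell$. On it, the agent who misses her favorite is $n$ under $\varphi^j$ and $n-1$ under $\varphi^{j-1}$. If an agent's favorite has rank $k$, the rank of the other object is uniform on $\{k+1,\dots,n\}$. Missing the favorite thus raises her expected score by
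\[
\Delta(k)=\frac1{n-k}\sum_{r>k}s(r)-s(k).
\]
Equality of the expected totals forces $\Delta(j)=\E\Delta(\ell)$ for $j=1,\dots,n-1$, so $\Delta$ is constant. This constant and $s(n)$ determine $s$ by backward recursion. The functions $s$ with the stated property therefore form a vector space of dimension at most two. It contains $1$ and $c$, which then span it.
\end{proof}

For $n\ge3$ the function $s(r)=r$ is not of this form, so the expected average rank depends on the rule. Its leading term does not.

\begin{Theorem}\label{thm:rank}
There is an absolute constant $K$ such that, in the uniform market, every truncation-invariant, non-bossy and Pareto efficient rule satisfies
\[
\ln n-3\ln\ln n-K\ \le\ \E\Bigl[\frac1n\sum_ir_i\Bigr]\ \le\ \eta_n.
\]
\end{Theorem}

Corollary \ref{cor:score} alone does not give the lower bound, because one agent who receives her last choice already has score $c(n)=\eta_n$. We must show that a few agents cannot bear most of the cost. If they did, truncating their preferences would produce more cheap cells than Theorem \ref{thm:law} permits.

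\begin{proof}
The upper bound follows from $r/n\le c(r)$ and Corollary \ref{cor:score}. For the lower bound, let
\[
L=\lceil\eta_n^2\rceil,\qquad q=\lceil L\ln(2n^2)\rceil.
\]
By enlarging $K$, we may assume that $n$ is so large that $L\le q\le n$. Let $A$ be the set of the $L$ agents with the largest ranks, with ties broken by index. It depends only on the cell. Let $T'$ be the total cost of the agents outside $A$.

Given a cell $B$, form $B^*$ by replacing the head of each agent in $A$ by its last entry. By Proposition \ref{prop:reg}(i), $B^*$ is again a cell. Fix a pair $(A,B^*)$ and consider all cells $B$ that give rise to it. They share the heads of agents outside $A$ and the assignments of agents in $A$. Both $\E[e^{-qT'};P\in B]$ and $\E[e^{-qT};P\in B^*]$ are products over agents, and their factors agree outside $A$. For $i\in A$, the factor in the first product is the probability that $P_i$ begins with $u^i$. These probabilities sum to one over all sequences $u^i$ with a given last entry. The factor in the second product is $1/(n+q)$, by \eqref{eq:gaps}. Summing over the cells considered gives
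\[
\sum_B\E[e^{-qT'};P\in B]\le(n+q)^L\,\E[e^{-qT};P\in B^*].
\]
By Theorem \ref{thm:law},
\[
\E[e^{-qT}]=\prod_{k=1}^n\frac k{k+q}=\binom{n+q}{q}^{-1}\le(q/n)^q.
\]
There are at most $n^L$ sets $A$. Summing over all pairs $(A,B^*)$, we obtain
\[
\E[e^{-qT'}]\le(2n^2)^L(q/n)^q\le(eq/n)^q.
\]
Jensen's inequality and \eqref{eq:c} now yield
\begin{equation}\label{eq:short}
\E\sum_{i\notin A}c(r_i)=\E T'\ge\ln(n/q)-1.
\end{equation}

It remains to pass from scores to ranks. Since $c(r)\le-\ln(1-r/n)$, we have
\[
r/n\ge1-e^{-c(r)}\ge c(r)-c(r)^2/2.
\]
Let $C=\sum_ic(r_i)=\E[T\mid P]$. Each $i\notin A$ has $c(r_i)\le C/L$, so
\[
\E\sum_{i\notin A}c(r_i)^2\le\frac{\E C^2}L\le\frac{\E T^2}L=\frac{\eta_n^2+\sum_{k\le n}k^{-2}}L\le2.
\]
With \eqref{eq:short}, this shows that the expected average rank is at least $\ln(n/q)-2$. Finally, $q=O(\ln^3n)$.
\end{proof}

\textbf{Independence of axioms.} The next two examples show that the identity $\E T=\eta_n$ in the uniform market can fail without Pareto efficiency and without non-bossiness. Truncation-invariance is treated in Section 5.1.

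\begin{Example}[No trade]\label{ex:nt}
A constant rule is truncation-invariant and non-bossy. Its expected total cost is $n$, and its expected average rank is $(n+1)/2$.
\end{Example}

\begin{Example}[A bossy rule that beats TTC]\label{ex:bossy}
Let $n=4$ and $H=\{a,b,c,d\}$. Let $\mathcal D$ be the set of profiles at which agents $1,2$ rank $a$ first and agents $3,4$ rank $b$ first. Outside $\mathcal D$, use IA with any fixed priorities. On $\mathcal D$, let $x_i$ be the favorite of $i$ in $\{c,d\}$. The \emph{loser} of $a$ is agent $1$ if $x_3=c$, and agent $2$ otherwise. The loser of $b$ is agent $3$ if $x_1=d$, and agent $4$ otherwise. The other two agents receive their first choices. The two losers then choose from $\{c,d\}$, with precedence $1,3,2,4$. This rule is Pareto efficient.\footnote{For a related departure from random serial dictatorship among strategy-proof random rules, see \cite{BE}.}

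To verify truncation-invariance, first consider a truncation that starts and ends in $\mathcal D$. No agent affects whether she herself loses. A losing agent $i\in\{1,3\}$ always receives $x_i$, since $x_1\ne x_3$ when both lose, and her truncation preserves $x_i$. A losing agent $2$ or $4$ chooses from a set that does not depend on her report. So the truncating agent keeps her object.

A truncation that leaves $\mathcal D$ is made by a loser. She becomes the only agent to rank her assignment first, so IA gives it to her. No truncation enters $\mathcal D$, because under IA an agent cannot obtain another agent's first choice without ranking it first herself. Outside $\mathcal D$, Proposition \ref{prop:reg}(iii) applies.

Now compare this rule with the variant in which the losers on $\mathcal D$ are always $2$ and $4$. The variant is regular, because $\mathcal D$ is defined by first choices, so its expected cost is $\eta_4$. Under either rule, given $\mathcal D$ and $(x_i)$, memorylessness shows that the expected cost is $4\cdot\frac14+2\cdot\frac12$, plus $1$ if the losers have the same favorite. Given $\mathcal D$, this clash has probability $1/2$ under the variant. Under our rule it has probability $0$ if $(x_1,x_3)=(d,c)$ and $1/2$ in each of the other three cases, hence $3/8$ overall. Since $\Pr(\mathcal D)=4^{-4}$, our rule has $\E T=\eta_4-1/2048$.
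\end{Example}

\section{Discussions}

\subsection{On truncation-proofness}

Fix a strictly increasing $s:\{1,\dots,n\}\to\mathbb R$ and a linear order of the allocations. The \textbf{$s$-minimizing rule} selects the first allocation $\mu$ that minimizes $V_P(\mu)=\sum_is(P_i(\mu_i))$.

\begin{Proposition}\label{prop:tp}
Every $s$-minimizing rule is truncation-proof, non-bossy and Pareto efficient.
\end{Proposition}

\begin{proof}
A Pareto improvement would lower $V_P$. Among the allocations that give $i$ a fixed object, the comparison of $V_P$ and the tie-breaking do not depend on $P_i$, so the rule is non-bossy.

Let $\mu$ be selected at $P$ and $\nu$ at $P'=(P_i',P_{-i})$, where $P_i'$ is a truncation of $P_i$ at $\mu_i$. Suppose that $P_i(\nu_i)<P_i(\mu_i)$. Put $\delta(h)=s(P_i(h))-s(P_i'(h))$. If $P_i'$ ranks $\nu_i$ above $\mu_i$, then $\delta(\nu_i)=0\le\delta(\mu_i)$. Otherwise $\delta(\nu_i)<\delta(\mu_i)$, since $s$ is increasing. In both cases
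\[
0\le V_P(\nu)-V_P(\mu)\le V_{P'}(\nu)-V_{P'}(\mu)\le0.
\]
So both allocations are minimizers at both profiles. The tie-breaking then gives $\mu=\nu$, a contradiction.
\end{proof}

For $s=c$, this rule has the least expected cost of all rules in the uniform market, by \eqref{eq:c}. For $s(r)=r$, its expected average rank in that market is at most $2+o(1)$; see \citet[Theorem 2.1]{Parviainen} and \citet[Proposition 1]{OK}. Hence Theorem \ref{thm:rank} fails by a factor of order $\ln n$ when truncation-invariance is weakened to truncation-proofness.

\subsection{On the coupon collector argument}

The classical argument needs a procedure that asks agents for their choices one at a time, from the top down, and never reads beyond anyone's final assignment. A regular rule need not have such a procedure. The next example uses a cyclic pattern of the kind that separates subcube partitions from decision trees in query complexity.

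\begin{Example}\label{ex:noproc}
Let $n=4$ and $H=\{a,b,c,z\}$. Use a serial dictatorship unless all agents rank $z$ first. In that case use the following table, where a dot stands for any object.
\begin{center}
\begin{tabular}{c|c}
Second choices of agents $1,2,3$ & Allocation\\
\hline
$(a,b,\cdot)$ & $(a,b,z,c)$\\
$(\cdot,c,a)$ & $(z,c,a,b)$\\
$(c,\cdot,b)$ & $(c,z,b,a)$\\
otherwise & agent $4$ receives $z$, and $1,2,3$ choose in turn
\end{tabular}
\end{center}
The rows are mutually exclusive. Each row is identified by the second choices of agents who do not receive $z$ in it, and these choices belong to their heads. So the rule is tail-independent. It is Pareto efficient, and hence regular. Yet each of the four agents receives $z$ in some row. Whoever is first asked for a second choice, when all answers so far are $z$, is therefore read beyond her assignment at some profile.
\end{Example}

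\subsection{On objects with several copies}

Suppose that object $h$ has $\kappa_h\ge1$ copies, that there are $\sum_h\kappa_h$ agents, and that every agent receives one copy. Define regularity and costs as before. Then $T$ is distributed as $\max_h\xi_h$, where the $\xi_h$ are independent gamma variables with shapes $\kappa_h$ and rates $w_h$. Indeed, $h$ now occurs in $m_h+\kappa_h$ heads, so $\kappa$ replaces $\one$ in \eqref{eq:density} and Lemma \ref{lem:id}. The function $f_\lambda(t)=e^{-w\cdot t}\E[g_\lambda(t+\xi)]$ is a $\kappa_h$-fold integral in each coordinate $h$ and satisfies $D^\kappa f_\lambda=w^\kappa e^{-w\cdot t}g_\lambda$. The rest of the proof of Theorem \ref{thm:law} is unchanged. With $p^\kappa$ in place of $p^{\one}$, the proof of Corollary \ref{cor:envy} shows that the joint distribution of $T$ and $U$ is again the same for all regular rules.

\section{Conclusions}

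Among non-bossy and Pareto efficient rules, weakening strategy-proofness to truncation-invariance lets a designer change the distribution of ranks. In the exponential model it does not let her change the distribution of total cost, and in the uniform market the expected average rank remains asymptotic to $\ln n$. Weakening further to truncation-proofness lets her minimize any strictly increasing score of ranks.

We leave three questions open. Does every truncation-invariant and non-bossy rule, efficient or not, have $\E T\ge\eta_n$ in the uniform market? Can the term $3\ln\ln n$ in Theorem \ref{thm:rank} be removed? Can the phenomenon of Example \ref{ex:noproc} occur for a rule that satisfies all three axioms?

\end{document}
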